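# Transferability of coVariance Neural Networks across Arbitrary Atlases and Application to Brain Age Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** coVariance neural networks (VNNs) are known to transfer between datasets whose covariance matrices approach a common graphon. Two atlases of the same cortex can violate this condition, however fine they are, because they place their parcels with different densities. We ask whether the second moments of the data suffice to remove this dependence on the atlas. We show that they do, with an explicit weighting of the features. Suppose two datasets have at most $m$ features, and each feature of either is within root-mean-square distance $\varepsilon$ of a feature of the other. Then every weighted VNN with a standard activation transfers its predictions and regional residuals with mean absolute error $O(\varepsilon\log m)$, for every data distribution with bounded second moments. No weighting based on means and covariances has a better worst-case rate. Gaussian data behave differently: another weighting gives a guarantee independent of $m$, and the optimal rate for polynomial VNNs is $\min\{\sqrt\varepsilon,\varepsilon\sqrt{\log m}\}$.

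## 1 Introduction

The features of a spatial dataset are often fixed by convention. In neuroimaging, an atlas divides the cortex into parcels and one number is recorded per parcel. A region covered by three parcels in one atlas may be covered by thirty in another. Conclusions about the brain should not depend on this choice.

A VNN is a graph convolutional network whose graph is a covariance matrix [2], and its parameters can be reused for any number of features. Sihag, Mateos, McMillan and Ribeiro [1] bounded the resulting change in its outputs when the covariance matrices discretize one Lipschitz graphon. Their age predictors transferred well between scales of the Schaefer atlas. On a dataset using the Destrieux atlas, however, the error was above 7 years, compared with 5.7 years for models trained on that dataset. They suggested that a mapping between the atlases may be needed.

This paper asks whether one can do without such a mapping. The graphon construction in [1] gives each feature an interval of length proportional to its variance. Is there another choice of these lengths, computed separately from each dataset, that makes VNNs transfer between *any* two fine atlases? If so, how small can the error be?

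**Contributions:**

- **Transferability across atlases.** Gaussian Voronoi weights give error $O(\varepsilon\log m)$ for VNNs of any fixed depth and width (Theorem 1). No common graphon, ordering of features, eigengap or condition on parcel density is assumed.
- **Optimality.** Every weighting based on means and covariances has worst-case error $\Omega(\min\{1,\varepsilon\log m\})$, already for one neuron (Theorem 2).
- **Gaussian data.** The dependence on $m$ can be removed for every Lipschitz activation, and we determine the optimal rate for polynomial activations (Theorem 3).
- **Stability.** For sub-Gaussian data, a number of subjects polylogarithmic in $m$ suffices to estimate the Voronoi-weighted network (Theorem 4).

**Related Literature.** Graphon transferability was developed in [5, 6] and placed in a general framework in [7]. It requires the inputs to be close in a limit space that records the proportions of nodes. The recent VNN results in [3, 4] retain the common-graphon hypothesis. Hilbert-space VNNs [8] use a known discretization operator. Corrections for non-uniform sampling of manifolds and geometric graphs [9, 10] work by estimating a sampling density, which need not exist here.

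Weights that discount near-duplicates are studied under the name of clone robustness. Voronoi volumes were proposed for this purpose in [11], and axiomatic constructions appear in [12, 13]. The closest mathematical precedent is due to Chazal, Cohen-Steiner and Mérigot [14]. They show that measures obtained by nearest-point projection are $1/2$-Hölder in Wasserstein distance, with constants depending on the dimension. We use their convex potential. Our estimate is linear in $\varepsilon$ and independent of the ambient dimension. It concerns convex test functions, which we show are enough for deep VNNs.

For linear networks, the problem is to select a point from a convex hull. The Steiner point, and the absence of Lipschitz selections in infinite dimension, are classical [15, 16]. The upper bounds in Theorem 3 use the Steiner point argument, the Hölder continuity of metric projections [17], and the maximum-diversity weights of [18].

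## 2 coVariance Neural Networks

A *dataset* is a random vector $\mathbf x$ whose features satisfy $\mathbb E x_i^2\le1$. Its covariance matrix is $\mathbf C$, and $\mathbf M=\mathbb E[\mathbf x\mathbf x^{\mathsf T}]$. Thus $\mathbf M=\mathbf C$ for centered data. We write $\|\cdot\|_2$ for the root-mean-square norm of a random variable and $|\cdot|$ for Euclidean norms. Primes refer to a second dataset. Both datasets have at most $m$ features, where $m\ge2$.

### 2.1 Motivation

Let $\xi_1,\xi_2$ be independent standardized variables. The datasets $(\xi_1,\xi_2)$ and $(\xi_1,\xi_1,\xi_1,\xi_2)$ carry the same information, but their averages differ by $(\xi_1-\xi_2)/4$. Weighting by variance does not help. The difference also persists if every feature is repeated many times. The following notion of closeness ignores such multiplicities.

**Definition 1 (Compatibility).** Let $\mathbf x,\mathbf x'$ be defined on one probability space. A pair $(i,j)$ is *matched* if $\|x_i-x'_j\|_2\le\varepsilon$. The datasets are *$\varepsilon$-compatible* if every feature of each belongs to a matched pair.

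### 2.2 Architecture

**Definition 2 (Weighted VNN).** For a probability vector $\mathbf w$, let $\mathbf S=\mathbf C\,\mathrm{diag}(\mathbf w)$. Starting from the single channel $\mathbf x_0[1]=\mathbf x$, define

$$
\mathbf x_\ell[f]=\sigma\Big(\sum_g\sum_{k=0}^K h^\ell_{fg}[k]\,\mathbf S^k\mathbf x_{\ell-1}[g]+b^\ell_f\mathbf 1\Big),\qquad \ell=1,\dots,L.
$$

With $F$ output channels, the regional contributions, prediction and regional residuals are

$$
\mathbf p=\frac1F\sum_{f=1}^F\mathbf x_L[f],\qquad \hat y=\mathbf w^{\mathsf T}\mathbf p,\qquad r_i=p_i-\hat y .
$$

This is the graphon network of [1] with interval lengths $w_i$ and optional biases. Uniform weights give the usual VNN with mean readout, after rescaling the filter taps.

Let $\mathcal H$ denote the architecture, taps and biases. The letter $\kappa$ denotes constants that depend only on $\mathcal H$ and $\sigma$ and may change between lines. The main result uses one assumption.

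**A1.** The activation $\sigma$ is a difference of two convex Lipschitz functions.

This holds for every Lipschitz function whose derivative has bounded variation, including ReLU, tanh and GELU.

A *weighting rule* assigns a probability vector to the mean and covariance matrix of a dataset. It sees neither the other dataset nor the matched pairs.

**Definition 3 (Gaussian Voronoi Weights).** Draw an auxiliary vector $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf M)$ and set

$$
w^{\mathsf V}_i(\mathbf M)=\mathbb P\Big(i=\arg\max_j\,\big(z_j-\tfrac12M_{jj}\big)\Big),
$$

breaking ties uniformly.

For standardized data, this is the probability that $z_i$ is the largest coordinate. These weights are Gaussian measures of Voronoi cells (Appendix B), so all of them are positive. They are uniform if $\mathbf M$ is invariant under a transitive group of permutations. The data themselves need not be Gaussian.

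### 2.3 Transferability of VNNs across Atlases

**Informal Problem Statement.** Find a weighting rule under which a fixed VNN reaches nearly the same conclusions about a subject from any two compatible datasets.

**Formal Problem Statement.** Apply the same $\mathcal H$ and the same rule to $\varepsilon$-compatible datasets. Determine how small the worst-case value of

$$
\mathcal E=\mathbb E|\hat y-\hat y'|+\max_{(i,j)\text{ matched}}\mathbb E|r_i-r'_j|
$$

can be, as a function of $\varepsilon$ and $m$.

**Theorem 1 (Transferability across Atlases).** *Under A1, Gaussian Voronoi weights give*

$$
\mathcal E\le\kappa\,\varepsilon\,\min\{\log m,\ \operatorname{rank}\mathbf M+\operatorname{rank}\mathbf M'\}
$$

*for all $\varepsilon$-compatible datasets.*

*Proof.* See Appendix B. ∎

For data of bounded rank, the error is therefore $O(\varepsilon)$ for any number of features. In general the logarithm cannot be removed.

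**Theorem 2 (Optimality).** *Let $\sigma$ be Lipschitz and not affine. There are $b\in\mathbb R$ and $c>0$ with the following property. For every weighting rule, $m\ge16$ and $\varepsilon>0$, there are $\varepsilon$-compatible datasets on which the VNN $\mathbf p=\sigma(\mathbf x+b\mathbf 1)$ satisfies*

$$
|\mathbb E\hat y-\mathbb E\hat y'|\ge c\min\{1,\varepsilon\log m\}.
$$

*The datasets are standardized, and each is a mixture of two centered Gaussian vectors. For ReLU one can take $b=0$.*

*Proof.* See Appendix C. ∎

Since $\mathcal E\le\kappa$ for every Lipschitz activation, the two theorems identify the minimax rate as $\min\{1,\varepsilon\log m\}$. The network in Theorem 2 never applies $\mathbf S$, so a different normalization of the graph cannot improve this rate.

> **Mathematical Foundations.** Features are points in a Hilbert space of random variables. Compatibility bounds the Hausdorff distance between the two point sets, and a weighting places a probability measure on each. Under A1, the error of a VNN is controlled by integrals of convex functions against these measures. For Voronoi weights, such integrals can be compared by Gaussian integration by parts. Convexity gives the divergence term a favorable sign, and the main remaining term is a product of two Gaussian maxima, each contributing $\sqrt{\log m}$.

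### 2.4 Transferability for Gaussian Data

Theorem 2 exploits features that play the same role in the covariance matrix but have different distributions. This cannot happen for centered Gaussian data. For such data, define

$$
G_{ij}=\exp(C_{ij}+C_{ii}C_{jj}-2),
$$

and let $\mathbf w^{\mathsf E}$ be any probability vector minimizing $\mathbf w^{\mathsf T}\mathbf G\mathbf w$.

**Theorem 3 (Gaussian Data).** *Consider $\varepsilon$-compatible datasets that are centered and jointly Gaussian, with $0<\varepsilon\le1$.*

*(a) For Lipschitz $\sigma$, the weights $\mathbf w^{\mathsf E}$ give $\mathcal E\le\omega(\varepsilon)$. Here $\omega$ depends only on $\mathcal H$ and $\sigma$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(b) For polynomial $\sigma$, the weights $\mathbf w^{\mathsf E}$ give $\mathcal E\le\kappa\sqrt\varepsilon$, and the weights $\mathbf w^{\mathsf V}(\mathbf G)$ give $\mathcal E\le\kappa\varepsilon\sqrt{\log m}$.*

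*(c) For every weighting rule, there are such datasets on which the VNN $\mathbf p=\mathbf x$ satisfies*

$$
\mathbb E|\hat y-\hat y'|\ge c\min\{\sqrt\varepsilon,\ \varepsilon\sqrt{\log m}\},
$$

*where $c>0$ is absolute. The same holds for $\mathbf p=\mathrm{ReLU}(\mathbf x)$.*

*Proof.* See Appendix D. ∎

Thus transferability uniformly in $m$ is possible for Gaussian data and impossible for mixtures of two Gaussians.

### 2.5 Stability of Weighted VNNs

In practice the moments are estimated. We treat the estimates as fixed, which amounts to conditioning on a cohort independent of the test subject.

**Theorem 4 (Stability).** *Let $\sigma$ be Lipschitz. Suppose $\hat{\mathbf C}$ and $\hat{\mathbf M}\succeq0$ are entrywise within $\eta\le1$ of $\mathbf C$ and $\mathbf M$. Replacing $(\mathbf C,\mathbf w^{\mathsf V}(\mathbf M))$ by $(\hat{\mathbf C},\mathbf w^{\mathsf V}(\hat{\mathbf M}))$ changes $\hat y$ and each $r_i$ by at most $\kappa\eta^{1/4}\sqrt{\log m}$ in mean absolute value.*

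*Proof.* See Appendix E. ∎

With $n\ge\log m$ subjects and uniformly sub-Gaussian features, Bernstein's inequality gives $\eta=O(\sqrt{\log m/n})$ with high probability. The additional error then vanishes when $n/\log^5m\to\infty$. The two atlases may use different cohorts drawn from the same population.

## 3 Application: Brain Age Prediction

Model rescaled cortical thickness as a random field $X$ on the cortical surface, with

$$
\|X(t)\|_2\le1,\qquad \|X(s)-X(t)\|_2\le\operatorname{dist}(s,t)^\alpha
$$

for some $\alpha>0$. An atlas is a finite partition of the surface, and its features are the parcel averages of $X$. As in [1], the brain age gap $\Delta$-Age is $\hat y$ minus an affine function of chronological age. We keep this function fixed when transferring the model.

**Corollary 1.** *Assume A1 and use Gaussian Voronoi weights. Take any two atlases with at most $m$ parcels, each of diameter at most $h$. The mean absolute difference between their values of $\Delta$-Age is at most $\kappa h^\alpha\log m$. The same bound holds for the regional residuals of any two overlapping parcels.*

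*Proof.* If $t$ lies in parcel $i$ of one atlas and parcel $j$ of the other, then $x_i$ and $x'_j$ are both within $h^\alpha$ of $X(t)$ in $\|\cdot\|_2$. Apply Theorem 1 with $\varepsilon=2h^\alpha$. The difference in $\Delta$-Age equals $\hat y-\hat y'$. ∎

Within a diagnostic group making up a fraction $\pi$ of the population, these bounds increase by at most a factor $1/\pi$. Hence group differences in mean regional residuals, which underlie the anatomical interpretation in [1], also transfer.

**Remark 1.** If the parcel areas are known, normalized area weights give error $\kappa\varepsilon$. This follows from Lemma 1 by coupling parcels according to the areas of their intersections. The factor $\log m$ is the cost of working from the moments alone.

## 4 Discussion

A mapping between atlases is not needed for VNNs to transfer. It suffices to reweight each dataset using its own second moments, both in training and in deployment.

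These results are theoretical and concern a change of atlas within one population. The cross-atlas experiment in [1] also changed the cohort and the processing pipeline, so we do not claim that reweighting removes all of the loss observed there. The constant $\kappa$ can grow exponentially with depth. We have not determined the optimal rate for ReLU networks on Gaussian data, and we do not claim that the exponent in Theorem 4 is optimal.

## Appendix A: Information Processing with Weighted Point Sets

Let $\xi=(\xi_1,\dots,\xi_d)$ be an orthonormal basis, in mean square, of the span of all features of both datasets. Then $d\le\operatorname{rank}\mathbf M+\operatorname{rank}\mathbf M'$. The case $d=0$ is trivial, so assume $d\ge1$. Write

$$
x_i=\langle a_i,\xi\rangle,\qquad x'_j=\langle a'_j,\xi\rangle .
$$

The sets $A=\{a_i\}$ and $A'=\{a'_j\}$ lie in the unit ball $\mathbb B$ of $\mathbb R^d$ and have Hausdorff distance at most $\varepsilon$. With $Q=\operatorname{Cov}(\xi)\preceq I$, we have $M_{ij}=\langle a_i,a_j\rangle$ and $C_{ij}=\langle a_i,Qa_j\rangle$. Put $\mu=\sum_iw_i\delta_{a_i}$, and define $\mu'$ likewise.

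The shift $\mathbf S$ maps a signal with entries $f(a_i)$ to the signal with entries $\langle a_i,Q\int af(a)\,d\mu\rangle$. Number the applications of $\mathbf S$ in a forward pass by $k=1,\dots,q$. The network then takes the form

$$
v_0=\xi,\qquad v_k=Q\int a\,\varphi_k(T_ka)\,d\mu(a),\qquad p_i=\varphi_{q+1}(T_{q+1}a_i), \tag{1}
$$

where $T_ka=(\langle a,v_0\rangle,\dots,\langle a,v_{k-1}\rangle)$. Each $\varphi_k:\mathbb R^k\to\mathbb R$ is built from affine maps and $\sigma$, and depends only on $\mathcal H$ and $\sigma$.

If $\sigma$ is Lipschitz, so is each $\varphi_k$. Induction in (1) then gives, for $k\ge1$ and deterministic $u$,

$$
|v_k|\le\kappa\Big(1+\int|\langle a,\xi\rangle|\,d\mu\Big),\qquad \mathbb E|T_ku|^2\le\kappa|u|^2. \tag{2}
$$

For $k\le q+1$, define the random integration errors

$$
e_k=\Big|\int(1,a)\,\varphi_k(T_ka)\,d(\mu-\mu')(a)\Big|,
$$

where $(1,a)\in\mathbb R^{d+1}$. Let $W$ be the supremum of $|\int\psi\,d(\mu-\mu')|$ over 1-Lipschitz functions $\psi$ on $\mathbb B$. Let $W_{\rm cvx}$ be the supremum over those that are also convex.

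**Lemma 1.** *If $\sigma$ is Lipschitz, then*

$$
\mathcal E\le\kappa\Big(\varepsilon+\sum_{k=1}^{q+1}\mathbb Ee_k\Big) \tag{3}
$$

*and $\mathbb Ee_k\le\kappa W$. Under A1, $\mathbb Ee_k\le\kappa W_{\rm cvx}$.*

*Proof.* Since $v_0=v'_0$, subtracting the two copies of (1) gives

$$
\begin{aligned}
|v_k-v'_k|&\le e_k+\kappa\sum_{1\le l<k}|v_l-v'_l|,\\
|\hat y-\hat y'|&\le e_{q+1}+\kappa\sum_{l=1}^q|v_l-v'_l|,\\
|p_i-p'_j|&\le\kappa|T_{q+1}(a_i-a'_j)|+\kappa\sum_{l=1}^q|v_l-v'_l|.
\end{aligned}\tag{4}
$$

Together with (2), this proves (3).

Choose a random unit vector $(\theta_0,\theta)$ pointing along the vector whose norm is $e_k$. Then

$$
\mathbb Ee_k=\int\psi\,d(\mu-\mu'),\qquad \psi(a)=\mathbb E\big[(\theta_0+\langle\theta,a\rangle)\varphi_k(T_ka)\big].
$$

By (2), $\psi$ is $\kappa$-Lipschitz on $\mathbb B$. Hence $\mathbb Ee_k\le\kappa W$.

Now assume A1. Each $\varphi_k$ is a difference of convex Lipschitz functions, by a standard closure argument (cf. [19]). Indeed, a convex $\lambda$-Lipschitz function has the form $\sigma_1(t)=\sup_{|s|\le\lambda}(st-c_s)$, with $c_s=+\infty$ allowed. For convex Lipschitz $f_\pm$, the function

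$$
\sigma_1(f_+-f_-)+\lambda(f_++f_-)=\sup_{|s|\le\lambda}\big[(\lambda+s)f_++(\lambda-s)f_--c_s\big]
$$

is therefore convex and Lipschitz.

By the triangle inequality, it suffices to bound $\mathbb Ee_k$ with $\varphi_k$ replaced by a convex $\lambda$-Lipschitz function $\varphi$. Choose $(\theta_0,\theta)$ for this function, and put $\ell(a)=2+\theta_0+\langle\theta,a\rangle\in[0,4]$. By (2), there is a constant $\kappa_0$ with $\lambda\,\mathbb E|T_ku|\le\kappa_0|u|$. Then $\psi=\psi_1-\psi_2$, where

$$
\psi_1(a)=\mathbb E[\ell(a)\varphi(T_ka)]+\kappa_0|a|^2,\qquad
\psi_2(a)=2\,\mathbb E\varphi(T_ka)+\kappa_0|a|^2 .
$$

Both functions are $\kappa$-Lipschitz, and $\psi_2$ is convex. To check $\psi_1$, take $a\pm u\in\mathbb B$ and write $n_\pm=\varphi(T_k(a\pm u))$ and $n_0=\varphi(T_ka)$. The second difference of $\ell\cdot(\varphi\circ T_k)$ is

$$
\ell(a)(n_++n_--2n_0)+\langle\theta,u\rangle(n_+-n_-)\ge-2\lambda|u|\,|T_ku|.
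$$

Its expectation is at least $-2\kappa_0|u|^2$, while the quadratic term contributes $2\kappa_0|u|^2$. So $\psi_1$ is convex, and $\mathbb Ee_k\le\kappa W_{\rm cvx}$. ∎

**Remark 2.** Voronoi weights can be computed by simulation. If $\mu'$ is the empirical measure of $N$ independent draws from $\mu$, independent of $\xi$, then (2) gives $\mathbb Ee_k^2\le\kappa/N$. By (4), the added error is at most $\kappa/\sqrt N$, whatever the value of $m$.

## Appendix B: Proof of Theorem 1

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $a_*$ and $a'_*$ be its nearest points in $A$ and $A'$. These are almost surely unique. The vector $z_i=\langle g,a_i\rangle$ has law $\mathcal N(\mathbf 0,\mathbf M)$, and maximizing $\langle g,a\rangle-|a|^2/2$ is the same as minimizing $|g-a|$. For Gaussian Voronoi weights, $\mu$ and $\mu'$ are therefore the laws of $a_*$ and $a'_*$.

**Lemma 2.** *Let $A,A'\subset\mathbb B$ have at most $m$ points each and Hausdorff distance at most $\varepsilon$. Put $\Lambda=\min\{d,4\log(3m)\}$. Then*

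$$
W_{\rm cvx}\le5\varepsilon\Lambda,\qquad |\mathbb Ea_*-\mathbb Ea'_*|\le2\varepsilon\sqrt\Lambda .
$$

*Proof.* Any family of at most $2m$ vectors $u\in\mathbb B$ satisfies

$$
\mathbb E\max_u\langle g,u\rangle^2\le\Lambda. \tag{5}
$$

The bound $d$ comes from $\mathbb E|g|^2$. The other bound follows from Jensen's inequality and $\mathbb E\exp(\langle g,u\rangle^2/4)\le\sqrt2$.

Choose a set $\mathcal R$ of at most $2m$ pairs $(a,a')$ with $|a-a'|\le\varepsilon$ that covers both $A$ and $A'$. Define

$$
H_A(g)=\max_{a\in A}\big(\langle g,a\rangle-\tfrac12|a|^2\big),\qquad
\rho(g)=\varepsilon+\max_{(a,a')\in\mathcal R}|\langle g,a-a'\rangle|.
$$

Then $\nabla H_A=a_*$ almost everywhere, and $|H_A-H_{A'}|\le\rho$. The function $\rho$ is $\varepsilon$-Lipschitz, and (5) gives $\|\rho\|_2\le2\varepsilon\sqrt\Lambda$. For a unit vector $\theta$, Gaussian integration by parts gives

$$
\langle\theta,\mathbb Ea_*-\mathbb Ea'_*\rangle=\mathbb E\big[\langle\theta,g\rangle(H_A-H_{A'})\big]\le\|\rho\|_2 .
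$$

This proves the second assertion.

For the first, let $\psi$ be convex and 1-Lipschitz on $\mathbb B$. The formula $\inf_{b\in\mathbb B}(\psi(b)+|a-b|)$ extends it to $\mathbb R^d$ with the same properties. Choose subgradients $u(a)\in\mathbb B$ for $a\in A$. Put $f=H_A-H_{A'}+\rho$, so that $0\le f\le2\rho$. Almost everywhere,

$$
\psi(a_*)-\psi(a'_*)\le\langle u(a_*),a_*-a'_*\rangle\le\langle u(a_*),\nabla f\rangle+\varepsilon. \tag{6}
$$

For $\beta>0$, let $\pi_a(g)$ be the probability vector on $A$ proportional to $\exp(\beta(\langle g,a\rangle-|a|^2/2))$. Set $V=\sum_a\pi_au(a)$. Monotonicity of subgradients gives

$$
\operatorname{div}V=\frac\beta2\sum_{a,b\in A}\pi_a\pi_b\langle u(a)-u(b),a-b\rangle\ge0. \tag{7}
$$

The function $f$ is Lipschitz, and $V$ and its derivative are bounded. We may therefore integrate by parts:

$$
\mathbb E\langle V,\nabla f\rangle
=\mathbb E[f\langle g,V\rangle]-\mathbb E[f\operatorname{div}V]
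\le2\,\mathbb E\Big[\rho\max_a|\langle g,u(a)\rangle|\Big]\le4\varepsilon\Lambda .
$$

As $\beta\to\infty$, $V$ converges boundedly to $u(a_*)$ almost everywhere. By (6), $\mathbb E\psi(a_*)-\mathbb E\psi(a'_*)\le5\varepsilon\Lambda$. Exchanging $A$ and $A'$ completes the proof. ∎

Lemmas 1 and 2 give $\mathcal E\le\kappa\varepsilon\Lambda$, which proves Theorem 1.

## Appendix C: Proof of Theorem 2

We construct two nearby datasets whose symmetries force different weights.

**Construction.** Let $J=2\lfloor\log_{16}m\rfloor$. For $j=0,\dots,J-1$, group $j$ contains $2^j$ clusters, and each cluster contains $2^J$ features. The total is less than $4^J\le m$. Given angles $\alpha_j\in[0,\pi/2]$, feature $k$ of cluster $l$ in group $j$ is

$$
x_{j,l,k}=s_j\,(\cos\alpha_j\ \zeta_{j,l}+\sin\alpha_j\ \zeta_{j,l,k}).
$$

The $\zeta$'s are independent standard Gaussians. We take $s_j=1$ for even $j$ and $s_j=s$ for odd $j$, where $s$ is independent of them and uniform on $\{0,\sqrt2\}$. If $\alpha_j=0$, the features in each cluster of group $j$ coincide, and we keep only one per cluster.

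All features are standardized. Distinct features have covariance $\cos^2\alpha_j$ within a cluster and zero across clusters. Changing every angle by at most $\varepsilon$ gives an $\varepsilon$-compatible dataset.

**Symmetry.** Present the features to the rule in uniformly random order. Let $P$ be the expected total weight of the even groups. Features related by a covariance-preserving permutation have equal expected weight. Put $\delta=\pi/(2J)$ and $\alpha_j=\pi/2-\delta t_j$.

First let $t_j$ be the odd member of $\{j,j+1\}$. The clusters of groups $2i$ and $2i+1$ are then interchangeable. The even group holds one third of these clusters, so $P=1/3$.

Next let $t_j$ be the even member of $\{j,j+1\}$. For $1\le i<J/2$, the clusters of groups $2i-1$ and $2i$ are interchangeable, and the even group holds two thirds of them. The remaining groups have $\alpha_0=\pi/2$ and $\alpha_{J-1}=0$. They consist of $2^J$ and $2^{J-1}$ features respectively, each uncorrelated with every other feature. These features are interchangeable too, and again the even group holds two thirds. Hence $P=2/3$.

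**Interpolation.** Corresponding angles in the two configurations differ by $\delta$. Move between the configurations in $n=\lceil\delta/\varepsilon\rceil$ equal steps. At some step, $P$ changes by at least

$$
\frac1{3n}\ge\frac13\min\{1,\varepsilon J/\pi\}\ge\frac1{27}\min\{1,\varepsilon\log m\}.
$$

For some fixed orderings of these two consecutive datasets, the total weight of the even groups differs by at least this amount. The difference $|\mathbb E\hat y-\mathbb E\hat y'|$ equals that weight difference times $|\gamma(b)|$, where

$$
\gamma(b)=\mathbb E\sigma(b+Z)-\mathbb E\sigma(b+sZ),\qquad Z\sim\mathcal N(0,1).
$$

**Choice of bias.** For ReLU, $\gamma(0)=(1-2^{-1/2})/\sqrt{2\pi}>0$. In general, the Fourier transform of $\gamma$, as a tempered distribution, is

$$
-\tfrac12(1-e^{-t^2/2})^2\,\hat\sigma(t).
$$

If $\gamma$ vanished identically, $\hat\sigma$ would be supported at the origin. Then $\sigma$ would be a Lipschitz polynomial and hence affine. So $\gamma(b)\ne0$ for some $b$. ∎

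## Appendix D: Proof of Theorem 3

Here the basis $\xi$ of Appendix A is a standard Gaussian vector.

### D.1 Upper Bounds

Let $\tilde a=(a,|a|^2)$, and let $\Psi$ be a Hilbert-space feature map of the positive semidefinite kernel $\exp(\langle\tilde a,\tilde b\rangle-2)$. The Gram matrix of the vectors $\Psi(a_i)$ is $\mathbf G$, and $|\Psi(a)|\le1$ on $\mathbb B$.

On the ball $|\tilde a|^2\le2$, the derivative of the feature map with respect to $\tilde a$ in direction $u$ has squared norm

$$
e^{|\tilde a|^2-2}\big(|u|^2+\langle\tilde a,u\rangle^2\big)\le3|u|^2 .
$$

Since $|\tilde a-\tilde b|\le\sqrt5\,|a-b|$, the map $\Psi$ is 4-Lipschitz on $\mathbb B$.

**Comparison of kernel means.** Put $\bar\Psi=\int\Psi\,d\mu$, $\bar\Psi'=\int\Psi\,d\mu'$ and $D=|\bar\Psi-\bar\Psi'|$.

For $\mathbf w^{\mathsf E}$, the vector $\bar\Psi$ has minimum norm in the convex hull of $\Psi(A)$. This hull contains a point $u$ within $4\varepsilon$ of $\bar\Psi'$, and optimality gives $\langle\bar\Psi,u-\bar\Psi\rangle\ge0$. Thus $\langle\bar\Psi,\bar\Psi-\bar\Psi'\rangle\le4\varepsilon$. Adding the symmetric inequality yields

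$$
D\le\sqrt{8\varepsilon}. \tag{8}
$$

For $\mathbf w^{\mathsf V}(\mathbf G)$, apply the second assertion of Lemma 2 to $\Psi(A)$ and $\Psi(A')$ in their linear span. This yields

$$
D\le16\varepsilon\sqrt{\log(3m)}. \tag{9}
$$

**Integration of polynomials.** Define the random tensors $\Delta_{r,s}=\int\langle a,\xi\rangle^ra^{\otimes s}\,d(\mu-\mu')$. Then

$$
\mathbb E|\Delta_{r,s}|^2=\iint\mathbb E\big[\langle a,\xi\rangle^r\langle b,\xi\rangle^r\big]\langle a,b\rangle^s\,d(\mu-\mu')(a)\,d(\mu-\mu')(b).
$$

By Wick's formula, the integrand is a finite nonnegative combination of the kernels $\langle a,b\rangle^i(|a|^2|b|^2)^j$, with coefficients depending only on $r,s$. Each of these kernels is positive semidefinite and occurs in $\langle\Psi(a),\Psi(b)\rangle$ with coefficient $e^{-2}/(i!j!)$. Consequently,

$$
\mathbb E|\Delta_{r,s}|^2\le c_{r,s}D^2. \tag{10}
$$

For a polynomial $P$ of degree $R$, the vector $\int(1,a)P(T_ka)\,d(\mu-\mu')$ consists of finite sums of contractions of these tensors with $v_1,\dots,v_{k-1}$. Its norm is therefore at most

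$$
c_P\Big(1+\sum_{1\le l<k}|v_l|\Big)^R\sum_{r,s\le R+1}|\Delta_{r,s}|. \tag{11}
$$

For Lipschitz or polynomial $\sigma$, every moment of $|v_l|$ and $|v'_l|$, $l\ge1$, is bounded independently of the datasets. This follows by induction in (1), using Minkowski's inequality and the Gaussian moments of $\langle a,\xi\rangle$.

**Proof of (b).** The functions $\varphi_k$ are polynomials, of degree at most $R$, say. Repeat the derivation of (4) using

$$
|\varphi_k(t)-\varphi_k(t')|\le\kappa(1+|t|+|t'|)^R|t-t'|,
$$

and bound $e_k$ by (11). For a matched pair, this gives

$$
|\hat y-\hat y'|+|r_i-r'_j|\le U\Big(\varepsilon+|x_i-x'_j|+\sum_{r,s\le R+1}|\Delta_{r,s}|\Big).
$$

Here $U$ is a fixed polynomial in $|x_i|$, $|x'_j|$, $\int|\langle a,\xi\rangle|^R d\mu'$ and the norms $|v_l|,|v'_l|$ for $l\ge1$. Hence $\|U\|_2\le\kappa$. Cauchy–Schwarz and (10) give $\mathcal E\le\kappa(\varepsilon+D)$. Now apply (8) or (9).

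**Proof of (a).** The functions $P(t)e^{-|t|}$, with $P$ polynomial, are dense in $C_0(\mathbb R^k)$. Indeed, suppose a finite signed measure $\lambda$ annihilates them. The Fourier transform of $e^{-|t|}\lambda$ is real analytic and vanishes to all orders at zero, so $\lambda=0$.

For each $\delta>0$ we can thus choose a polynomial $P$ with $|\varphi_k(t)-P(t)|\le\delta e^{|t|}$. By (2) and Jensen's inequality, $\mathbb Ee^{|T_ka|}\le\kappa$ for $a\in\mathbb B$. Equations (10) and (11) now give $\mathbb Ee_k\le\kappa\delta+\kappa_\delta D$, where $\kappa_\delta$ also depends on $\delta$. By (3) and (8), we may take

$$
\omega(\varepsilon)=\inf_{\delta>0}\big(\kappa\varepsilon+\kappa\delta+\kappa_\delta\sqrt\varepsilon\big),
$$

which tends to zero with $\varepsilon$.

### D.2 Lower Bound

**Proof of (c).** If $m<2^{17}$, two single-feature datasets at distance $\varepsilon$ suffice. Otherwise put

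$$
k=\big\lfloor\min\{1/\varepsilon,\ (\log_2m)/17\}\big\rfloor\ge1,\qquad N=8k.
$$

Let $\operatorname{ham}$ denote Hamming distance on $\{\pm1\}^N$. For each vertex $s$, let $A_s$ consist of the points

$$
\frac{(1-j/k)u+(j/k)v}{\sqrt N},
$$

where $j\in\{0,\dots,k-1\}$ and $u,v$ are vertices with $\operatorname{ham}(u,v)\le k$ and $\operatorname{ham}(v,s)\le j$. Then $A_s\subset\mathbb B$ and $|A_s|\le k4^N$. Both $u$ and $v$ are within Hamming distance $2k=N/4$ of $s$, so

$$
\langle a,s\rangle\ge\sqrt N/2\qquad\text{for all }a\in A_s. \tag{12}
$$

Let $s'$ be adjacent to $s$. Increasing $j$ by one takes a point of $A_s$ to a point of $A_{s'}$. This is immediate if $j+1<k$. If $j+1=k$, the new point is $v/\sqrt N$, which is represented in $A_{s'}$ by the triple $(v,s',0)$. The displacement is at most $2/\sqrt{kN}\le1/k$. By symmetry, $A_s$ and $A_{s'}$ have Hausdorff distance at most $1/k$.

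Apply the weighting rule to the Gaussian dataset $(\langle a,\xi\rangle)_{a\in A_s}$, listed in any fixed order. Let $\bar a(s)$ be the resulting weighted mean of $A_s$. Take $s$ uniformly at random, and let $s^{(i)}$ be $s$ with coordinate $i$ reversed. By (12),

$$
\frac{\sqrt N}2\le\mathbb E_s\langle\bar a(s),s\rangle=\frac12\sum_{i=1}^N\mathbb E_s\big[s_i\big(\bar a_i(s)-\bar a_i(s^{(i)})\big)\big].
$$

Some adjacent pair therefore satisfies $|\bar a(s)-\bar a(s')|\ge1/\sqrt N$.

Cover $A_s$ and $A_{s'}$ by at most $2k4^N\le2^{17k}\le m$ pairs at distance at most $1/k$. Interpolate linearly along these pairs in $\lceil1/(k\varepsilon)\rceil\le2/(k\varepsilon)$ steps, keeping the original datasets as endpoints. Consecutive datasets are $\varepsilon$-compatible. At some step, the weighted mean moves by at least

$$
\frac{k\varepsilon}{2\sqrt{8k}}\ge\frac{\varepsilon\sqrt k}6 .
$$

For the network $\mathbf p=\mathbf x$, the difference $\hat y-\hat y'$ is a centered Gaussian with at least this standard deviation. The choice of $k$ gives the claimed bound.

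For ReLU, $\hat y(\xi)-\hat y(-\xi)$ is the prediction of the linear network. Since $\xi$ is symmetric, the ReLU error is at least half the linear error. ∎

## Appendix E: Proof of Theorem 4

We use Chatterjee's inequality [20]. If Gaussian vectors $X,Y\in\mathbb R^m$ have equal means and $|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|\le\gamma$ for all $i,j$, then

$$
|\mathbb E\max_iX_i-\mathbb E\max_iY_i|\le\sqrt{\gamma\log m}.
$$

Assume $\eta>0$. Put $\hat{\mathbf w}=\mathbf w^{\mathsf V}(\hat{\mathbf M})$ and $\hat\mu=\sum_i\hat w_i\delta_{a_i}$. For a 1-Lipschitz function $\psi$, define

$$
\Gamma(t)=\mathbb E\max_i\big(z_i-\tfrac12M_{ii}+t\psi(a_i)\big),\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf M).
$$

Define $\hat\Gamma$ by replacing $\mathbf M$ with $\hat{\mathbf M}$ and keeping the values $\psi(a_i)$. Chatterjee's inequality with $\gamma=4\eta$ gives

$$
|\Gamma(t)-\hat\Gamma(t)|\le2\sqrt{\eta\log m}+\eta/2\le3\sqrt{\eta\log m}. \tag{13}
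$$

Evaluating at the index that is optimal for $t=0$ gives

$$
\hat\Gamma(t)\ge\hat\Gamma(0)+t\int\psi\,d\hat\mu. \tag{14}
$$

For an upper bound on $\Gamma$, write $z_i=\langle g,a_i\rangle$ and replace the maximum by $\beta^{-1}\log\sum_i\exp(\beta\,\cdot)$. Call the result $\Gamma_\beta$, and let $\pi_i$ be the associated softmax probabilities. The identity in (7) with $u(a)=a$, followed by integration by parts, gives

$$
\Gamma_\beta''(t)=\frac\beta2\,\mathbb E\sum_{i,j}\pi_i\pi_j\big(\psi(a_i)-\psi(a_j)\big)^2
\le\mathbb E\operatorname{div}\sum_i\pi_ia_i
=\mathbb E\sum_i\pi_iz_i\le\sqrt{2\log m}.
$$

Applying Taylor's formula and letting $\beta\to\infty$, we obtain

$$
\Gamma(t)\le\Gamma(0)+t\int\psi\,d\mu+t^2\sqrt{\log m}. \tag{15}
$$

Combine (13)–(15) at $t=\eta^{1/4}$, and repeat with $-\psi$. This gives

$$
\Big|\int\psi\,d(\hat\mu-\mu)\Big|\le7\eta^{1/4}\sqrt{\log m}.
$$

Lemma 1, with $\varepsilon=0$ and $\mu'=\hat\mu$, now bounds the effect of changing the weights.

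It remains to replace $\mathbf C$ by $\hat{\mathbf C}$. Give random signals $\mathbf u$ the norm $\max_i\|u_i\|_2$. In this norm, $\mathbf C\,\mathrm{diag}(\hat{\mathbf w})$ and $\hat{\mathbf C}\,\mathrm{diag}(\hat{\mathbf w})$ have operator norms at most $2$, and their difference has operator norm at most $\eta$. Induction over the forward pass bounds the remaining error by $\kappa\eta$. ∎
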